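# Exact Calibration without Ground Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong, Song, Wang and Wu (2026) showed that a weak calibrated reference can lower the loss of a strong model without labels. Their post-processed model may still be badly miscalibrated. We determine when calibration itself can be guaranteed. Under a nondegeneracy condition, a forecasting rule is calibrated for every admissible ground truth if and only if it is *replicable* by signed bets priced by the references. A convex program on unlabeled data finds a calibrated rule that competes with the best replicable one. If the references carry no information about the outcome beyond the strong model's, and a checkable rank condition holds, this rule matches supervised recalibration, however weak the references are. Several references can achieve the same with no such assumption. We also obtain sharp rates in two settings where the supervised map cannot be recovered accurately.

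## 1 Introduction

Post-trained language models tend to be accurate and overconfident. The usual remedy is to fit a recalibration map on labeled data (Guo et al., 2017), but labels are scarcest on the tasks where strong models are most useful. Weaker models that are well calibrated are often easier to obtain.

Kong et al. (2026) gave this situation a theory. They call the strong model the **primary** and the calibrated one the **reference**. They prove that the primary's proper loss can be reduced under every admissible ground truth exactly when the two models admit an arbitrage. Their projection removes the arbitrage. It does not bound the calibration error that remains.

We ask for the stronger guarantee: when do weak references and unlabeled data yield a forecast that is truly calibrated and better than the references?

The answer is **replicability**. A calibrated reference quotes correct prices for bets that depend on its own report. If signed combinations of these bets reproduce the bets on a new forecast, then the latter are also priced correctly, and the new forecast can be calibrated.

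**Example 1.1 (Replicating a strong model).** The primary reports 1% or 99%, equally often. The reference reports 45% or 55% and is calibrated. Given either primary report, the reference points the same way with probability 0.6.

- Distilling the reference changes the primary's reports to 49% and 51%.
- The Brier projection of Kong et al. changes them to 5% and 95%.

Now suppose that the reference adds no information once the primary's report is known. Buy three unit bets on the outcome when the reference says 55%, and sell two when it says 45%. When the primary says 99%, the average position is $3(0.6)-2(0.4)=1$. When it says 1%, the average position is $3(0.4)-2(0.6)=0$. Therefore
$$\Pr(\text{outcome occurs and primary says }99\%)=\tfrac12\cdot3(0.55)-\tfrac12\cdot2(0.45)=0.375 .$$
The calibrated reports are exactly 25% and 75%. No label was used, and the result is five times farther from the base rate than the reference ever goes.

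### 1.1 Our Contributions

- **Condition for Calibration.** The worst-case calibration error of a rule is bounded above and below by its replication error (Theorem 3.2). This covers any number of classes and references, and allows imperfect references.
- **Finite-Sample Guarantee.** A convex program on $n$ unlabeled examples returns a rule whose calibration error has a sampling term of order $\sqrt{\log n/n}$ (Theorem 3.3). Up to explicit factors, it competes with every rule that has a label-free calibration guarantee (Corollary 3.4).
- **Matching Supervision.** We characterize when the supervised recalibration map is recoverable. With one reference and no further assumption, a calibrated rule can never beat that reference (Theorem 3.5).
- **Sharp Rates.** For a reference with Gaussian noise, randomization gives polynomially small calibration error at the optimal rate of excess loss. One-to-one recalibration maps achieve only logarithmic calibration error (Theorem 3.7). For an ensemble of nearly useless references, the best Brier gain at calibration error $\varepsilon$ is $\Theta(1/\log(1/\varepsilon))$ (Theorem 3.8).

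### 1.2 Related Work

**Label-Free Calibration.** Besides Kong et al. (2026), the closest guarantees concern the worst-case loss of aggregated predictors (Balsubramani and Freund, 2015; Guo, Li and Mu, 2026). Other work obtains calibration from a model of weak or noisy labels (Futami and Ishida, 2026; Hanada and Futami, 2026) or from the structure of multiple testing (Wadekar and Soloff, 2026). To our knowledge, the rules that calibrated references can certify as calibrated have not been characterized before.

**Instrumental Variables and Ecological Inference.** The calculation in Example 1.1 is Goodman's (1953) ecological regression, with the reference acting as an instrument. Identification through completeness is standard (Newey and Powell, 2003), as is the range condition for a single linear functional (Severini and Tripathi, 2006). We also use the duality between linear estimators and two-point lower bounds (Donoho, 1994), and deconvolution kernels, whose logarithmic rates are classical (Stefanski and Carroll, 1990; Fan, 1991). The new step is to design the forecast so that all of its own calibration constraints are identified. Calibration then remains well posed when recovery of the true curve is not.

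**Arbitrage and Information Design.** The theorem of Kong et al. parallels the first fundamental theorem of asset pricing, which concerns arbitrage. Ours parallels the second, which concerns replication (Harrison and Pliska, 1981). Our program resembles Bayesian persuasion (Kamenica and Gentzkow, 2011) with signed signal weights.

## 2 Problem Formulation

**Setup.** The outcome $Y$ is a vertex of the simplex $\Delta_k$, with $k\ge2$. The norm $\|\cdot\|$ is Euclidean. The primary report $R$ takes $s$ values. The references $Q_1,\dots,Q_m\in\Delta_k$ take at most $w$ values each. Unlabeled data are draws of $(R,Q_1,\dots,Q_m)$.

Forecasts are computed from an input $Z$, in one of two settings.

- **Joint setting.** Here $Z=(R,Q_1,\dots,Q_m)$, and we assume only that each reference is calibrated. For $m=1$ this is the assumption of Kong et al.
- **Dominant setting.** Here $Z=R$, and we also assume $\mathbb E[Y\mid R,Q_i]=\mathbb E[Y\mid R]$ for each $i$. No reference is queried at deployment.

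The truth enters through $h(z)=\mathbb E[Y\mid Z=z]$. For a tolerance $t\ge0$, the **admissible truths** are
$$\mathcal H_t=\Big\{h:\operatorname{supp}Z\to\Delta_k\ \Big|\ \mathbb E\big\|\mathbb E[h(Z)-Q_i\mid Q_i]\big\|\le t\ \text{ for all } i\Big\}.$$

**Assumption relaxation.** The tolerance absorbs violations of both assumptions. By the triangle and Jensen inequalities, the actual $h$ lies in $\mathcal H_t$ as soon as, for every $i$,
$$\mathbb E\|\mathbb E[Y\mid Q_i]-Q_i\|+\mathbb E\|\mathbb E[Y\mid Z,Q_i]-\mathbb E[Y\mid Z]\|\le t .$$
The second term vanishes in the joint setting. Conversely, every $h\in\mathcal H_t$ is realized by drawing $Y\sim h(Z)$.

**Problem Statement.** Let $\mathcal V\subset\Delta_k$ be a set of $J$ forecasts. A **rule** $K$ outputs $v\in\mathcal V$ with probability $K_v(Z)$. Its calibration error and worst-case calibration error are
$$\operatorname{ECE}_h(K)=\sum_{v}\big\|\mathbb E[K_v(Z)(h(Z)-v)]\big\|,\qquad W_t(K)=\max_{h\in\mathcal H_t}\operatorname{ECE}_h(K).$$

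A proper loss assigns a loss vector $\ell(v)\in\mathbb R^k$ to each forecast. Write
$$L(v)=\langle\ell(v),v\rangle,\qquad \operatorname{Loss}_h(K)=\sum_v\mathbb E\big[K_v(Z)\langle\ell(v),h(Z)\rangle\big].$$
Fix $\Lambda$ such that $|L(v)|\le\Lambda$ and $|\langle\ell(v),p-v\rangle|\le\Lambda\|p-v\|$ for all $v\in\mathcal V$ and $p\in\Delta_k$. The Brier loss allows $\Lambda=2$ for every $k$.

We seek a rule with small $W_t$ and as little loss as possible.

## 3 Solution and Theoretical Guarantees

### 3.1 The Condition for Calibration: Replicability

A **portfolio** $g$ assigns a real number $g_i^v(q)$ to each reference $i$, each of its reports $q$, and each forecast $v$. Its positions are
$$G_v=\sum_i g_i^v(Q_i),\qquad \bar G_v(z)=\mathbb E[G_v\mid Z=z].$$
Its **leverage** and **mispricing** are
$$\|g\|_*=\sum_i\max_q\sum_v|g_i^v(q)|,\qquad \beta(g)=\sum_v\Big\|\sum_i\mathbb E\big[g_i^v(Q_i)(Q_i-v)\big]\Big\|.$$

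**Definition 3.1 (Replicability).** The *replication error* of a rule $K$ is
$$\Psi_t(K)=\inf_g\Big\{\mathbb E\|K(Z)-\bar G(Z)\|_1+\beta(g)+t\|g\|_*\Big\}.$$
The rule is *replicable* if some portfolio has $\bar G=K$ and $\beta(g)=0$.

Both notions depend only on the unlabeled distribution.

**Economic Interpretation.** The condition $\bar G_v=K_v$ says that the portfolio reproduces a bet placed whenever the rule says $v$. The condition $\beta(g)=0$ says that the references price this bet at $v$. Nonnegative portfolios only mix and coarsen the references. Short positions are what allow a rule to outperform them.

### 3.2 Algorithm: Optimization over Signed Portfolios

The inputs are $n\ge2$ independent unlabeled examples, a leverage bound $B\ge1$, a slack $\gamma\ge0$, and a failure probability $\delta$. For a sufficiently large absolute constant $C$, put
$$\rho=C\sqrt{\frac{d\log n+\log(1/\delta)}{n}},\qquad d=\begin{cases}mwJ&\text{in the joint setting,}\\ sw+\log m&\text{in the dominant setting.}\end{cases}$$

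**Step 1: Estimate the positions.** In the joint setting, set $\hat G=G$. In the dominant setting, set $\hat G_v(r)=\sum_{i,q}\hat p_i(q\mid r)g_i^v(q)$. Here $\hat p_i(\cdot\mid r)$ is the empirical conditional law of $Q_i$, and is an arbitrary law if $r$ was not observed.

**Step 2: Optimize.** Let $\hat{\mathbb E}$ and $\hat\beta$ denote empirical versions, and let $\operatorname{dist}$ be the $\ell_1$ distance to the simplex over $\mathcal V$. Solve
$$\min_g\ \sum_vL(v)\,\hat{\mathbb E}G_v\quad\text{subject to}\quad\|g\|_*\le B,\quad\hat\beta(g)+\hat{\mathbb E}\operatorname{dist}(\hat G(Z))\le\gamma+5B\rho.\tag{1}$$
Return the rule $\hat K$, where $\hat K(z)$ is an $\ell_1$-nearest probability vector to $\hat G(z)$.

Program (1) is a second-order cone program of size polynomial in $n,m,w,J,k$. It is a linear program when $k=2$. If $\mathcal V$ is a $\gamma$-net of $\Delta_k$, then rounding any one reference to $\mathcal V$ gives a feasible point.

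### 3.3 Theoretical Guarantees

Call the instance **$\kappa$-interior** if some $h_0\in\mathcal H_0$ gives every class probability at least $\kappa>0$ at every input. This is a property of the unlabeled distribution, and $h_0$ need not be the truth. We use it only for converses.

**Theorem 3.2 (Characterization).** *Suppose $\mathcal H_t\ne\varnothing$. Every rule satisfies $W_t(K)\le\sqrt2\,\Psi_t(K)$. On a $\kappa$-interior instance,*
$$\frac{\kappa}{3J}\,\Psi_t(K)\le W_t(K)\le\sqrt2\,\Psi_t(K),$$
*and $K$ is calibrated under every truth in $\mathcal H_0$ if and only if it is replicable.*

**Theorem 3.3 (Calibration from unlabeled data).** *With probability at least $1-\delta$, the following holds simultaneously for all $t\ge0$ and all $h\in\mathcal H_t$. Put*
$$e=2\gamma+B(t+13\rho).$$

1. *If (1) is feasible, then $\operatorname{ECE}_h(\hat K)\le e$.*
2. *Let $K^\circ$ be any rule on $\mathcal V$ that has a portfolio $g^\circ$ with $\|g^\circ\|_*\le B$ and $\mathbb E\|K^\circ-\bar G^\circ\|_1+\beta(g^\circ)\le\gamma$. Then (1) is feasible and*
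$$\operatorname{Loss}_h(\hat K)\le\operatorname{Loss}_h(K^\circ)+3\Lambda e.$$

The first claim needs no rank condition. The second covers every replicable rule of leverage at most $B$, after its forecasts are rounded to a $\gamma$-net $\mathcal V$. Rounding creates mispricing at most $\gamma$ and does not increase leverage.

Together, the two theorems show that little is lost by restricting attention to portfolios.

**Corollary 3.4 (Competing with every rule).** *Consider a $\kappa$-interior instance with $\rho\le t\le\varepsilon$. Run the algorithm with $\gamma=3J\varepsilon/\kappa$ and $B=\gamma/t$. With probability at least $1-\delta$, the following holds. If any rule $K^\circ$ on $\mathcal V$ has $W_t(K^\circ)\le\varepsilon$, then for all $h\in\mathcal H_t$,*
$$\operatorname{ECE}_h(\hat K)\le\frac{48J\varepsilon}{\kappa},\qquad\operatorname{Loss}_h(\hat K)\le\operatorname{Loss}_h(K^\circ)+\frac{144\Lambda J\varepsilon}{\kappa}.$$

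We next describe how good a replicable rule can be. Say that the references **span** the primary if every indicator $\mathbb 1[R=r]$ equals $\sum_i\mathbb E[f_i(Q_i)\mid Z]$ for some real functions $f_i$. In the dominant setting, this means that the matrix with rows $r$, columns $(i,q)$ and entries $\Pr(Q_i=q\mid R=r)$ has rank $s$.

**Theorem 3.5 (What can be reached).** *Suppose $\mathcal H_0\neq\varnothing$, and let $\pi=\mathbb EQ_1$.*

1. *In the joint setting with $m=1$, no rule with $W_0(K)=0$ has smaller proper loss than the reference under any $h\in\mathcal H_0$.*
2. *In either setting, suppose that the references span the primary. Then the supervised recalibration map $r\mapsto\mathbb E[h(Z)\mid R=r]$ is the same for all $h\in\mathcal H_0$ and is replicable. On an interior instance, spanning is also necessary for this map to be determined.*
3. *In the dominant setting, suppose that $\Pr(Q_1=q\mid R=r)\ge\lambda\Pr(Q_1=q)$ for all $q,r$, where $0<\lambda<1$. Consider the rule that outputs*
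$$\pi+\frac{q-\pi}{1-\lambda}\quad\text{with probability}\quad\frac{\Pr(Q_1=q\mid R)-\lambda\Pr(Q_1=q)}{1-\lambda}.$$
*It is replicable. For every proper loss, its gain over the constant forecast $\pi$ is at least $1/(1-\lambda)$ times that of the reference.*

The map in part 2 minimizes every proper loss among functions of $R$, so unlimited labels could not improve on it. The weakness of the references affects only the leverage needed to reach it.

Part 1 shows that a single reference requires an added assumption such as dominance. Several references do not.

**Example 3.6 (Spanning without dominance).** Let $x$ be uniform on $\{0,1\}^{2p}$, let $N=4^p$, and let $b(x)=(-1)^{x_1x_2+\dots+x_{2p-1}x_{2p}}$. Every Fourier coefficient $\hat b_i$ equals $\pm N^{-1/2}$. Let a binary outcome occur with probability $\frac12+0.4\,b(x)$, and let the primary report 99% or 1% according to $b(x)$.

For each nonconstant character $\chi_i$, the reference $Q_i=\frac12+0.4(\hat b_0+\hat b_i\chi_i)$ is calibrated and stays within $0.8/\sqrt N$ of $\frac12$. Since $b=\hat b_0+\sum_i\hat b_i\chi_i$, these references span the primary with leverage at most $1+\sqrt N$. Their calibration alone certifies the recalibrated reports 90% and 10%.

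### 3.4 Sharp Rates beyond Exact Recovery

In this subsection the outcome is binary, forecasts are scalars, and $|\cdot|$ replaces $\|\cdot\|$. For a forecast $V$ with continuous values, the calibration error is $\mathbb E|\mathbb E[Y\mid V]-V|$.

**A noisy reference.** Consider the dominant setting with a real-valued primary score $R$ of any law. Let the reference $Q$ be a one-to-one function of $S=R+\sigma N$, where $N$ is an independent standard Gaussian. The excess Brier loss of $V$ over supervised recalibration is $\mathbb E(V-h(R))^2$.

**Theorem 3.7.** *Let $0<\sigma\le1$, $0<t\le1/e$ and $0<\alpha<1$.*

1. *One randomized rule, built from the unlabeled distribution, has calibration error at most $t^{1-\alpha}$ for every $h\in\mathcal H_t$. If $h$ is also 1-Lipschitz, its excess loss is at most*
$$\frac{6\sigma^2}{\alpha\log(1/t)}+t^{1-\alpha}.$$
2. *There is an instance on which every rule has excess loss at least $\sigma^2/(140\log(1/t))$ for some 1-Lipschitz $h\in\mathcal H_t$. On the same instance, every one-to-one function of $R$ has calibration error at least $\sigma/(17\sqrt{\log(1/t)})$ for some such $h$.*

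The last bound applies to temperature scaling and to every other strictly monotone recalibration.

**An ensemble of weak references.** Consider the joint setting with $Q_i=\frac12+x_i/(8\sqrt m)$, where $x$ is uniform on $\{\pm1\}^m$. Each reference gains only $1/(64m)$ in Brier loss over the constant $\frac12$.

**Theorem 3.8.** *There are absolute constants $c,C'>0$ such that the following holds for $e^{-cm}\le\varepsilon\le c$. The largest Brier gain over the constant $\frac12$ that a rule with $W_0(K)\le\varepsilon$ can guarantee lies between $c/\log(1/\varepsilon)$ and $C'/\log(1/\varepsilon)$.*

## 4 Discussion

**Limitations.** Spanning and leverage are properties of the unlabeled distribution. Calibration of the references and dominance are assumptions, which unlabeled data can sometimes refute but cannot confirm. In the experiments of Kong et al., averaging the two models' confidences sometimes beats supervised recalibration of the primary. This suggests that dominance is at best approximate for those model pairs. Such violations are multiplied by the leverage, and Theorem 3.2 shows that this sensitivity is unavoidable.

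We have not shown that the factor $J$ in the converse is necessary. A full net $\mathcal V$ is exponentially large in $k$. We report no experiments.

**Future Work.** Different prompts for one base model may supply many calibrated references, and it would be useful to measure how nearly they span a post-trained model. A second question is how best to spend a few labels on the part of a model that is not replicated.

## Appendix A. Proofs of the Main Results

### A.1 Preliminaries: Pricing and Duality

**Lemma A.1 (Pricing).** *For every portfolio $g$, rule $K$ and $h\in\mathcal H_t$,*
$$\operatorname{ECE}_h(K)\le\sqrt2\,\mathbb E\|K-\bar G\|_1+\beta(g)+t\|g\|_*.\tag{2}$$
*If $h\in\mathcal H_0$, then $\beta(g)=\sum_v\|\mathbb E[\bar G_v(h-v)]\|$.*

*Proof.* Since $h$ is a function of $Z$,
$$\mathbb E[\bar G_v(h-v)]=\mathbb E[G_v(h-v)]=\sum_i\mathbb E\big[g_i^v(Q_i)\,\mathbb E[h-Q_i\mid Q_i]\big]+\sum_i\mathbb E\big[g_i^v(Q_i)(Q_i-v)\big].$$
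Take norms and sum over $v$. The first sum contributes at most $t\|g\|_*$, and it vanishes for $h\in\mathcal H_0$. The second contributes $\beta(g)$. Replacing $\bar G$ by $K$ costs at most $\sqrt2\,\mathbb E\|K-\bar G\|_1$, because $\|h-v\|\le\sqrt2$. ∎

For a real function $\varphi$ of $Z$, define
$$D_t(\varphi)=\min_{f_1,\dots,f_m}\Big\{\mathbb E\Big|\varphi-\sum_i\mathbb E[f_i(Q_i)\mid Z]\Big|+t\sum_i\|f_i\|_\infty\Big\}.$$
This is a linear program that is bounded below, so the minimum is attained.

**Lemma A.2 (Two indistinguishable truths).** *On a $\kappa$-interior instance, for every $\varphi$ there are $h_+,h_-\in\mathcal H_t$ with $\|\mathbb E[\varphi\,(h_+-h_-)]\|=2\kappa D_t(\varphi)$. Consequently, for every rule $K$ and every $A\subseteq\mathcal V$,*
$$D_t\Big(\sum_{v\in A}K_v\Big)\le W_t(K)/\kappa.\tag{3}$$

*Proof.* Write the first term of $D_t(\varphi)$ as the maximum of $\mathbb E[\xi(Z)(\varphi-\sum_if_i(Q_i))]$ over $|\xi|\le1$. For fixed $\xi$, the infimum over $f_i$ of $t\|f_i\|_\infty-\mathbb E[\xi f_i(Q_i)]$ is zero if $\mathbb E|\mathbb E[\xi\mid Q_i]|\le t$, and is $-\infty$ otherwise. Linear programming duality gives
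$$D_t(\varphi)=\max\big\{\mathbb E[\varphi\xi]:\ |\xi|\le1,\ \ \mathbb E|\mathbb E[\xi\mid Q_i]|\le t\text{ for all }i\big\}.$$

Take a maximizer $\xi$. Put $u=(1,-1,0,\dots,0)/\sqrt2$ and $h_\pm=h_0\pm\kappa\xi u$. These maps take values in $\Delta_k$. They lie in $\mathcal H_t$ because $\mathbb E[h_\pm-Q_i\mid Q_i]=\pm\kappa\,\mathbb E[\xi\mid Q_i]\,u$. This proves the first claim.

For $\varphi=\sum_{v\in A}K_v$, the triangle inequality gives
$$\|\mathbb E[\varphi(h_+-h_-)]\|\le\operatorname{ECE}_{h_+}(K)+\operatorname{ECE}_{h_-}(K)\le2W_t(K).\qquad∎$$

Finally, let $P(K)=\sum_vL(v)\mathbb EK_v$ be the loss that a rule predicts for itself. Then
$$|\operatorname{Loss}_h(K)-P(K)|=\Big|\sum_v\big\langle\ell(v),\mathbb E[K_v(h-v)]\big\rangle\Big|\le\Lambda\operatorname{ECE}_h(K).\tag{4}$$

### A.2 Proof of Theorem 3.2

The upper bound follows from (2). In particular, a replicable rule has $W_0(K)=0$.

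For the lower bound, write $W=W_t(K)$. For each $v$, let $(g_i^v)_i$ attain $D_t(K_v)$. Sum (3) over singletons and use $\|g\|_*\le\sum_{v,i}\|g_i^v\|_\infty$ to get
$$\mathbb E\|K-\bar G\|_1+t\|g\|_*\le JW/\kappa .$$
The second claim of Lemma A.1, applied to $h_0$, gives $\beta(g)\le W+\sqrt2\,\mathbb E\|K-\bar G\|_1$. Since $\kappa\le\frac12$, we have $W\le JW/(2\kappa)$. Hence
$$\mathbb E\|K-\bar G\|_1+\beta(g)+t\|g\|_*\le\big(1+\sqrt2+\tfrac12\big)\frac{JW}{\kappa}\le\frac{3JW}{\kappa}.\tag{5}$$
If $W_0(K)=0$, this portfolio replicates $K$. ∎

### A.3 Proof of Theorem 3.3 and Corollary 3.4

**Step 1: concentration.** Below, $\mathbb E$ averages over a fresh example, with the sample held fixed. We claim that with probability at least $1-\delta$, for all $i$ and all $\|g\|_*\le B$,
$$\|\hat p_{Q_i}-p_{Q_i}\|_1\le\rho,\qquad\mathbb E\|\hat G-\bar G\|_1\le B\rho,\qquad|(\hat{\mathbb E}-\mathbb E)\operatorname{dist}(\hat G)|\le2B\rho.\tag{6}$$

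By Cauchy–Schwarz and McDiarmid's inequality, an empirical law on $a$ points has $\ell_1$ error at most $\sqrt{a/n}+\sqrt{2\log(1/\delta')/n}$ with probability at least $1-\delta'$. A union bound over $i$ gives the first inequality. Note also that $0\le\operatorname{dist}(\hat G)\le B+1\le2B$.

In the dominant setting, the same bound gives $\|\hat p_{R,Q_i}-p_{R,Q_i}\|_1\le\rho/2$ for all $i$. Therefore
$$\sum_rp(r)\,\|\hat p_i(\cdot\mid r)-p_i(\cdot\mid r)\|_1\le\|\hat p_R-p_R\|_1+\|\hat p_{R,Q_i}-p_{R,Q_i}\|_1\le\rho,$$
which implies the second inequality. The third holds because $\operatorname{dist}(\hat G)$ is a function of $R$ bounded by $2B$.

In the joint setting $\hat G=\bar G=G$, so the second inequality is trivial. The function $\operatorname{dist}(G)$ is 1-Lipschitz in $g$ for $\|\cdot\|_*$. The ball of radius $B$ has a $(B/n)$-net of size at most $(3n)^{mwJ}$. Hoeffding's inequality and a union bound over this net give the third inequality.

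The event (6) does not involve $h$ or $t$. Its first inequality implies
$$|\hat\beta(g)-\beta(g)|\le\sqrt2B\rho,\qquad\sum_v|(\hat{\mathbb E}-\mathbb E)G_v|\le B\rho.\tag{7}$$

**Step 2: calibration.** Let $g$ solve (1). By (6),
$$\mathbb E\|\hat K-\bar G\|_1\le\hat{\mathbb E}\operatorname{dist}(\hat G)+3B\rho\le\gamma+8B\rho.\tag{8}$$
Insert the first inequality of (8) and the first inequality of (7) into (2). The constraint in (1) then gives
$$\operatorname{ECE}_h(\hat K)\le\sqrt2(\gamma+5B\rho)+4\sqrt2B\rho+Bt\le e.$$

**Step 3: loss.** By (6), $\hat{\mathbb E}\operatorname{dist}(\hat G^\circ)\le\mathbb E\|K^\circ-\bar G^\circ\|_1+3B\rho$. Together with (7), this shows that $g^\circ$ is feasible. By (8), then optimality and (7), and then the hypothesis on $g^\circ$,
$$\begin{aligned}
P(\hat K)&\le\sum_vL(v)\mathbb EG_v+\Lambda(\gamma+8B\rho)\\
&\le\sum_vL(v)\mathbb EG^\circ_v+\Lambda(\gamma+10B\rho)\\
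&\le P(K^\circ)+\Lambda(2\gamma+10B\rho)\ \le\ P(K^\circ)+\Lambda e.
\end{aligned}$$
By (2), $\operatorname{ECE}_h(K^\circ)\le\sqrt2\gamma+Bt\le e$. Applying (4) to both rules completes the proof of the theorem.

For the corollary, (5) supplies a portfolio for $K^\circ$ that meets the conditions of Theorem 3.3(2) with the stated $\gamma$ and $B$. Since $B\rho\le Bt=\gamma$, we have $e\le16\gamma=48J\varepsilon/\kappa$. ∎

### A.4 Proof of Theorem 3.5

**Part 1.** By (4), $\operatorname{Loss}_h(K)=P(K)$ for all $h\in\mathcal H_0$. The reference has loss $\mathbb EL(Q_1)$ under all these truths. One of them is $h(Z)=Q_1$, and under it properness gives $P(K)\ge\mathbb EL(Q_1)$.

**Part 2.** Suppose that $\mathbb 1[R=r]=\sum_i\mathbb E[f_i^r(Q_i)\mid Z]$. For $h\in\mathcal H_0$,
$$\mathbb E\big[\mathbb 1[R=r]\,h\big]=\sum_i\mathbb E[f_i^r(Q_i)Q_i],$$
which does not depend on $h$. Let $g_i^v$ be the sum of $f_i^r$ over the reports $r$ that the supervised map sends to $v$. Then $\bar G$ is the supervised rule, and $\beta(g)=0$ by Lemma A.1.

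Conversely, suppose that spanning fails on an interior instance. Then $D_0(\mathbb 1[R=r])>0$ for some $r$. Lemma A.2 gives two truths in $\mathcal H_0$ whose supervised maps differ at $r$.

**Part 3.** Put $v_q=\pi+(q-\pi)/(1-\lambda)$ and $p(q)=\Pr(Q_1=q)$. Use only the first reference, with
$$g_1^{v_q}(q')=\frac{\mathbb 1[q'=q]-\lambda p(q)}{1-\lambda}.$$
Then $\bar G$ is the stated probability vector, $\mathbb EG_{v_q}=p(q)$, and $\mathbb E[G_{v_q}Q_1]=p(q)v_q$. Hence $\beta(g)=0$. For any $h\in\mathcal H_0$ we have $v_q=\mathbb E[\bar G_{v_q}h]/p(q)$, so $v_q\in\Delta_k$.

By (4), the rule's loss is $\mathbb EL(v_{Q_1})$. Properness makes $L$ concave, and $q=(1-\lambda)v_q+\lambda\pi$. Therefore
$$L(\pi)-\mathbb EL(Q_1)\le(1-\lambda)\big(L(\pi)-\mathbb EL(v_{Q_1})\big).\qquad∎$$

## Appendix B. Proofs of the Sharp Rates

### B.1 Proof of Theorem 3.7

We use Bernstein's inequality (Boas, 1954). It states that if $f\in L^p(\mathbb R)$ has Fourier support in $[-\Omega,\Omega]$, where $1\le p\le\infty$, then $\|f'\|_p\le\Omega\|f\|_p$.

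**Step 1: a replicable kernel.** Set $\Omega^2=2\alpha\log(1/t)/\sigma^2$ and
$$\phi(x)=\frac{3\Omega}{8\pi}\Big(\frac{\sin(\Omega x/4)}{\Omega x/4}\Big)^4 .$$
This is a probability density with mean zero, variance $12/\Omega^2$, and Fourier support in $[-\Omega,\Omega]$. Define
$$\Gamma=\sum_{j\ge0}\frac{(-\sigma^2/2)^j}{j!}\,\phi^{(2j)}.$$
By Bernstein's inequality, the series converges uniformly and in $L^1$, and $\|\Gamma\|_1\le e^{\sigma^2\Omega^2/2}=t^{-\alpha}$. The Fourier transform of $\Gamma$ is $\hat\phi(\omega)e^{\sigma^2\omega^2/2}$. Therefore
$$\mathbb E[\Gamma(u-S)\mid R]=\phi(u-R).\tag{9}$$

**Step 2: the rule.** Given $R$, draw $U$ with density $\phi(u-R)$, and let $p(u)=\mathbb E\phi(u-R)$. When $U=u$, output the number $V$ obtained by clipping $\mathbb E[\Gamma(u-S)Q]/p(u)$ to $[0,1]$.

By (9), the true posterior is
$$\eta(u):=\mathbb E[h(R)\mid U=u]=\mathbb E[\Gamma(u-S)h(R)]/p(u).$$
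Since $S$ is a function of $Q$,
$$\mathbb E|V-\eta(U)|\le\int\big|\mathbb E\big[\Gamma(u-S)\,\mathbb E[Q-h(R)\mid Q]\big]\big|\,du\le\|\Gamma\|_1\,t\le t^{1-\alpha}.$$
This bounds the calibration error, because $V$ is a function of $U$.

If $h$ is 1-Lipschitz, then $\mathbb E(h(R)-\eta(U))^2\le\mathbb E(h(R)-h(U))^2\le12/\Omega^2$. Hence
$$\mathbb E(V-h(R))^2=\mathbb E(h(R)-\eta(U))^2+\mathbb E(V-\eta(U))^2\le\frac{12}{\Omega^2}+t^{1-\alpha},$$
which proves part 1.

**Step 3: the lower bounds.** Let $R$ be standard Gaussian, let $h_0(r)=\frac12+\frac14\tanh r$, and let $Q=\mathbb E[h_0(R)\mid S]$. Then $Q$ is strictly increasing in $S$. Put
$$\omega^2=\frac{4\log(1/t)}{\sigma^2}\ge4,\qquad h_\pm(r)=h_0(r)\pm\frac{\sin(\omega r)}{4\omega}.$$
Both functions are 1-Lipschitz with values in $[0,1]$.

Given $S$, the score $R$ is Gaussian with variance $\sigma^2/(1+\sigma^2)\ge\sigma^2/2$. Thus $|\mathbb E[\sin(\omega R)\mid S]|\le e^{-\omega^2\sigma^2/4}=t$, and $h_\pm\in\mathcal H_t$. Also $\mathbb E\sin^2(\omega R)=(1-e^{-2\omega^2})/2\ge0.49$.

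For any forecast $V$, the average of the two excess losses is at least
$$\frac{\mathbb E\sin^2(\omega R)}{16\omega^2}\ge\frac{\sigma^2}{140\log(1/t)}.$$
If $V$ is a one-to-one function of $R$, its calibration error under $h$ is $\mathbb E|V-h(R)|$. The average of the two calibration errors is then at least
$$\frac{\mathbb E|\sin(\omega R)|}{4\omega}\ge\frac{0.49\,\sigma}{8\sqrt{\log(1/t)}}\ge\frac{\sigma}{17\sqrt{\log(1/t)}}.\qquad∎$$

### B.2 Proof of Theorem 3.8

Let $F=\sum_ix_i/\sqrt m$. Every $h\in\mathcal H_0$ has $\mathbb Eh=\frac12$ and $\mathbb E[x_ih]=1/(8\sqrt m)$, so $\mathbb E[Fh]=\frac18$. The Brier gain of a forecast $V$ is
$$\mathbb E(V-\tfrac12)^2+2\,\mathbb E[(V-\tfrac12)(Y-V)],$$
and the last term is at most the calibration error in absolute value.

**Step 1: achievability.** Let $M=\sqrt{2\log(2/\varepsilon)}$, and let $\tilde F$ be $F$ clipped to $[-M,M]$. Output $v_\pm=\frac12\pm\frac1{8M}$ with probability $\frac12(1\pm\tilde F/M)$.

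For every $h\in\mathcal H_0$ we have $\mathbb E[(1\pm F/M)(h-v_\pm)]=0$. By Hoeffding's inequality, the calibration error is therefore at most
$$\mathbb E(|F|-M)_+/M\le2e^{-M^2/2}/M^2\le\varepsilon .$$
The gain is at least $1/(64M^2)-\varepsilon$. This exceeds $c/\log(1/\varepsilon)$ when $c$ is small.

**Step 2: the converse.** We use the following tail bound (Montgomery-Smith, 1990). For an absolute $c_0>0$,
$$\Pr(F\le-u)\ge c_0e^{-u^2/c_0}\qquad\text{for }0\le u\le c_0\sqrt m.\tag{10}$$

The function $h_0=\frac12+\operatorname{sign}(F)/(8\mathbb E|F|)$ lies in $\mathcal H_0$, by symmetry among the coordinates. Since $\mathbb EF^2=1$ and $\mathbb EF^4\le3$, Hölder's inequality gives $\mathbb E|F|\ge1/\sqrt3$. Thus $|h_0-\frac12|\le\frac14$, and the instance is $\frac14$-interior.

Let $W_0(K)\le\varepsilon$. Put
$$\lambda=\frac{2}{\sqrt{c_0\log(1/\varepsilon)}},\qquad\varphi=\sum_{v>1/2+\lambda}K_v,\qquad\mu=\mathbb E\varphi.$$
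Suppose for a contradiction that $\mu\ge\sqrt\varepsilon$.

Apply (3), noting that the Euclidean calibration error is $\sqrt2$ times the scalar one. It gives an affine function $A=a+\sum_i\theta_ix_i$ with $\mathbb E|\varphi-A|\le6\varepsilon$. Let $\theta=\sum_i\theta_i/\sqrt m$. Calibration under $h_0$ gives $\mathbb E[\varphi(h_0-\frac12)]\ge\lambda\mu-\varepsilon$. Hence
$$\theta/8=\mathbb E[A(h_0-\tfrac12)]\ge\lambda\mu-3\varepsilon,\qquad a\le\mu+6\varepsilon .$$
When $c$ is small, these imply $\theta\ge4\lambda\mu$ and $a\le2\mu$.

Since $\varphi\ge0$, the negative part of $A$ has mean at most $6\varepsilon$. By Jensen's inequality, the same holds for $\mathbb E[A\mid F]=a+\theta F$. This quantity is at most $-2\mu$ whenever $F\le-1/\lambda$. Therefore
$$\Pr(F\le-1/\lambda)\le3\varepsilon/\mu\le3\sqrt\varepsilon .$$
When $c$ is small, $\varepsilon\ge e^{-cm}$ implies $1/\lambda\le c_0\sqrt m$. Then (10) gives $\Pr(F\le-1/\lambda)\ge c_0\varepsilon^{1/4}>3\sqrt\varepsilon$, a contradiction.

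So $\Pr(V>\frac12+\lambda)<\sqrt\varepsilon$, and symmetrically $\Pr(V<\frac12-\lambda)<\sqrt\varepsilon$. The gain is at most $\lambda^2+\frac12\sqrt\varepsilon+\varepsilon\le C'/\log(1/\varepsilon)$. ∎
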